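# THE NARROWEST BAND IN $L^2(0,1)$ CONTAINING THE WEIGHTED EMPIRICAL QUANTILE PROCESS

Claude

*Autonomous unpublished manuscript*

> The least $L^2$ width of a nonrandom band that contains the weighted empirical quantile process with a given probability is expressed through the entropy $H$ of the normalized eigenvalues of the discretized limiting covariance. Under the Csörgő–Révész condition, the squared half-width divided by the trace differs from $2H$ by at most $\log(1+H)$ plus a constant, uniformly in the sample size and the weight. Under the same condition, and when the limiting covariance has finite trace, weak convergence in $L^2(0,1)$ can be deduced from weak convergence in a weighted supremum metric exactly when that covariance has finite entropy. The lower bound holds for every centered Gaussian element of an $L^2$ space. It rests on a dimension-free comparison of symmetric convex sets with ellipsoids.

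*AMS subject classifications.* Primary 60B10, 60G15; secondary 62G30, 52A40.

*Key words and phrases.* Weighted empirical quantile processes, simultaneous bands, Chibisov–O'Reilly functions, entropy, Gaussian measure of convex sets.

## 1. Introduction.

Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered independent sample from a distribution with quantile function $Q$, and put $Q_n(u)=X_{i,n}$ for $(i-1)/n\le u<i/n$. Write $\ell(u)=\log(u/(1-u))$. Our results about samples assume the condition of Csörgő and Révész (1978) in the following form:

**(A)** $Q$ has a positive derivative $h$ on $(0,1)$, and for some $\gamma<\infty$
$$|\log h(u)-\log h(v)|\le\gamma|\ell(u)-\ell(v)|,\qquad 0<u,v<1 .$$

Let $w$ be a real measurable function, $u_i=i/(n+1)$ and $I_n=(u_1,u_n)$. Two of the processes studied by Mason (1984) are

**(I)** $r_n^w(u)=n^{1/2}w(u)(Q_n(u)-Q(u))1_{I_n}(u)$, written $r_n$ when $w=1/h$;

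**(II)** $q_n^w(u)=n^{1/2}w(u_i)(X_{i,n}-Q(u_i))$ for $(i-1)/n\le u<i/n$.

Their natural limit is $whB$, with $B$ a Brownian bridge. It has covariance kernel
$$K(u,v)=(u\wedge v-uv)\,w(u)h(u)w(v)h(v),$$
and it is a nonzero random element of $L^2(0,1)$ when

**(C)** $0<\tau=\int_0^1K(u,u)\,du<\infty$.

Mason compares two routes to weak convergence in $L^2(0,1)$. His own uses moments. The other, the "$q$-metric technique", passes through a supremum norm. Call a positive continuous function $q$ on $(0,1)$ a *Chibisov–O'Reilly function* if it is nondecreasing near 0, nonincreasing near 1, and $B/q\to0$ almost surely at both endpoints. One seeks such a $q$ for which

**(K)** $\sup_{I_n}|r_n-B_n|/q\to_P0$ for suitably constructed bridges $B_n$, and

**(L)** $\int_0^1w^2h^2q^2\,du<\infty$.

This route gives more than convergence: with high probability the whole path of $r_n^w$ lies in a fixed band of finite $L^2$ width. Mason's Example 2 shows that (C) does not imply (L) for his class of functions $q$. We ask when any such band exists, and how narrow it can be.

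For a random element $Y$ of a space $L^2(\nu)$ and $0<\alpha<1$, set
$$R_\alpha(Y)=\inf\{\|g\|:\ c,g\in L^2(\nu),\ P(|Y-c|\le g\ \ \nu\text{-a.e.})\ge1-\alpha\},$$
with $\inf\emptyset=\infty$. Thus $R_\alpha(q_n^w)^2$ is the least weighted sum of squared half-lengths of intervals that cover the order statistics simultaneously. It measures the best acceptance band for a quantile plot. For a positive semidefinite operator $K$ with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and trace $0<\tau<\infty$, the von Neumann entropy is
$$H(K)=\sum_k(\lambda_k/\tau)\log(\tau/\lambda_k)\in[0,\infty].$$

A ball of probability $1-\alpha$ for $whB$ needs a squared radius of order $\tau$. We show in Section 2 that a band needs a squared half-width of about $2\tau H(K)$, and that under (A) the corresponding formula holds at every sample size. We then show that, under (A) and (C), finite entropy marks the exact reach of the $q$-metric technique. The main step is a lower bound for arbitrary Gaussian processes, proved in Section 3.

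Convergence of quantile processes in integral norms has been developed further by Csörgő, Horváth and Shao (1993), del Barrio, Giné and Utzet (2005), and Beare and Kaji (2025). Those results concern limits and not envelopes. Kendall, Marin and Robert (2007) and Frey (2008) study the computation of bands of small area for Brownian motion and for distribution functions.

The condition $\sum\lambda_k\log(1/\lambda_k)<\infty$ goes back to Posner, Rodemich and Rumsey (1969). They show that it characterizes finite entropy of partitions of a Gaussian measure into boxes *parallel to the Karhunen–Loève axes*. A band is a box in other, dependent, coordinates, and this is the difficulty here. Talagrand's (1987) majorizing measure theorem can be used to bound $R_\alpha^2$ below by an unspecified multiple of $\tau H$. The argument of Section 3 does not use that theorem, and it gives the first two terms with their best constants. For a different extremal property of the Karhunen–Loève axes, see Litvak and Tikhomirov (2018).

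## 2. Bands for the processes $q_n^w$, $whB$ and $r_n^w$.

We begin with a fixed sample size. Let $K_n$ be the matrix $(K(u_i,u_j)/n)_{i,j\le n}$ and $\tau_n$ its trace. Constants may change from line to line.

**THEOREM 1.** *Assume* (A) *and let $0<\alpha<1$. There is a constant $C$, depending only on $\alpha$ and $\gamma$, such that for every $n$ and every $w$ with $\tau_n>0$,*
$$\big|R_\alpha(q_n^w)^2/\tau_n-2H(K_n)\big|\le\log(1+H(K_n))+C.\tag{1}$$

**PROOF.** Put $t=\ell(u)$ and $\xi(t)=B(u)/(u(1-u))^{1/2}$. Then $\xi$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-s|/2}$. For a probability measure $m$ on the line, let $K_m$ be the operator with this kernel on $L^2(m)$. It has trace one. Set
$$\kappa(t)=\int e^{-|t-s|}m(ds),\qquad \Lambda=\log(1/\kappa),\qquad I(m)=\int\Lambda\,dm,$$
$$m_j=m([j,j+1)),\qquad H_0(m)=\sum_{j\in\mathbb Z}m_j\log(1/m_j).$$
The function $\Lambda$ is nonnegative and 1-Lipschitz, and $\sum_j\kappa(j)\le3$. We use Gibbs' inequality: if $(p_k)$ is a probability vector, $p_k'\ge0$ and $\sum p_k'\le c$, then
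$$\sum p_k\log(1/p_k')\ge\sum p_k\log(1/p_k)-\log c.\tag{2}$$

Two lemmas and an approximation are needed.

**LEMMA 1.** *$I(m)\le H(K_m)$, and $H_0(m)-\log(3e)\le I(m)\le H_0(m)+1$.*

**PROOF.** Regard the $\xi(t)$ as unit vectors in the Hilbert space they span. The operator $S=\int\xi(t)\otimes\xi(t)\,m(dt)$ has the same nonzero eigenvalues $\lambda_k$ as $K_m$. Let $\zeta_k$ be corresponding orthonormal eigenvectors, and let $a_k(t)=\langle\xi(t),\zeta_k\rangle^2$. Then $\int a_k\,dm=\lambda_k$, so $\sum a_k=1$ almost everywhere for $m$. Also
$$\kappa(t)=\langle S\xi(t),\xi(t)\rangle=\sum a_k(t)\lambda_k .$$
Jensen's inequality gives $\Lambda\le\sum a_k\log(1/\lambda_k)$ almost everywhere, and integration proves the first assertion.

On $[j,j+1)$ we have $m_j/e\le\kappa\le e\kappa(j)$. Together with (2), this proves the second. □

**LEMMA 2.** *Let $L\ge0$ be 1-Lipschitz, $J$ an interval and $x\ge4$. Then*
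$$P\big(\xi(t)^2>2L(t)+\log(1+L(t))+x\text{ for some }t\in J\big)\le Cx^{1/2}e^{-x/2}\sum_je^{-L(j)},$$
*where $C$ is absolute and the sum is over the integers $j$ for which $[j,j+1]$ meets $J$.*

**PROOF.** By Pickands (1969), $P(\max_{[0,1]}|\xi|>b)\le Cbe^{-b^2/2}$ for $b\ge1$. On $[j,j+1]$ the boundary is at least
$$b^2=2L(j)+\log(1+L(j))+x-3,$$
and $1\le b^2\le x(1+L(j))$. Hence $be^{-b^2/2}\le x^{1/2}e^{(3-x)/2}e^{-L(j)}$. Sum over $j$. □

Let $J_n=[-\log n,\log n]$, which is the image of $[u_1,u_n]$ under $\ell$. Put
$$\delta_n(t)=\min(1,e^{|t|}/n),\qquad \rho_n(u)=\frac{n^{1/2}(Q_n(u)-Q(u))}{h(u)(u(1-u))^{1/2}}.$$
The next statement is a standard weighted approximation (compare Csörgő and Horváth, 1993). We derive it in order to record what the constant depends on.

**PROPOSITION 1.** *Under* (A), *the samples and copies $\xi_n$ of $\xi$ can be constructed so that the following holds. For each $\varepsilon>0$ there is an $M=M(\varepsilon,\gamma)$ such that for every $n$, with probability at least $1-\varepsilon$,*
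$$|\rho_n(u)-\xi_n(t)|\le M\delta_n(t)^{1/4}\quad\text{and}\quad|\xi_n(t)|\le M\delta_n(t)^{-1/8}\tag{3}$$
*for all $t=\ell(u)\in J_n$.*

**PROOF.** Write $Q_n=Q(U_n)$, with $U_n$ the uniform empirical quantile function. Theorem 2.1 of Csörgő, Csörgő, Horváth and Mason (1986) provides Brownian bridges $B_n$ with
$$\sup_{u_1\le u\le u_n}\frac{n^{1/4}\,|n^{1/2}(U_n(u)-u)-B_n(u)|}{(u(1-u))^{1/4}}=O_P(1).$$
Let $\xi_n$ correspond to $B_n$, and let $\eta_n$ be the process $\rho_n$ of the uniform sample. On $J_n$ we have $1/4\le nu(1-u)\delta_n\le1$.

For a large $M$ not depending on $n$, the following hold on $J_n$ with probability at least $1-\varepsilon$:
$$|\eta_n-\xi_n|\le M\delta_n^{1/4},\quad|\xi_n|\le M\delta_n^{-1/8},\quad U_n(u)\ge\frac uM,\quad1-U_n(u)\ge\frac{1-u}M .$$
The second bound comes from Lemma 2 with $L=\log(1/\delta_n)$. Each of the last two fails with probability at most $1/M$, by Daniels (1945).

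On this event $|\eta_n|\le C\delta_n^{-1/8}$, so $|U_n(u)-u|\le C\delta_n^{3/8}u(1-u)$. Every $v$ between $u$ and $U_n(u)$ has $v(1-v)\ge u(1-u)/M^2$. It follows that $|\ell(v)-\ell(u)|\le C\delta_n^{3/8}$, and then by (A) that $|h(v)/h(u)-1|\le C\delta_n^{3/8}$. The mean value theorem now gives $|\rho_n-\eta_n|\le C\delta_n^{1/4}$. Here $C$ depends only on $M$ and $\gamma$. □

We return to (1), and scale $w$ so that $\tau_n=1$. Put $\sigma(u)=w(u)h(u)(u(1-u))^{1/2}$, so that
$$K(u,v)=\sigma(u)\sigma(v)e^{-|\ell(u)-\ell(v)|/2}.\tag{4}$$
Let $m$ give mass $\sigma(u_i)^2/n$ to $t_i=\ell(u_i)$. By (4), $K_n$ and $K_m$ have the same nonzero eigenvalues. On its $i$th interval, $q_n^w$ equals $\sigma(u_i)\rho_n(u_i)$.

*Upper bound.* Apply Lemma 2 on $J_n$ with $L=\min(\Lambda,\log(1/\delta_n))$. The sum in that lemma is bounded by an absolute constant. So for some $x=x(\alpha)$, with $b^2=2L+\log(1+L)+x$, we have $|\xi_n|\le b$ on $J_n$ with probability at least $1-\alpha/2$. By (3), $|\rho_n|\le b+M\delta_n^{1/4}$ with probability at least $1-\alpha$.

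Since $L\le\log(1/\delta_n)$, the product $b\delta_n^{1/4}$ is bounded. Since also $L\le\Lambda$, we obtain
$$P\big(\rho_n(u_i)^2\le2\Lambda(t_i)+\log(1+\Lambda(t_i))+C\text{ for all }i\big)\ge1-\alpha.\tag{5}$$
Integrating this boundary against $m$ and using Jensen's inequality,
$$R_\alpha(q_n^w)^2\le2I(m)+\log(1+I(m))+C.\tag{6}$$
Lemma 1 gives the upper half of (1).

*Lower bound.* Let $(c,g)$ be a band for $q_n^w$ of probability at least $1-\alpha$. Averaging $c$ and $g$ over each of the $n$ intervals neither lowers this probability nor raises $\|g\|$. Discard the indices with $\sigma(u_i)=0$. We obtain numbers $c_i,b_i$ with
$$P(|\rho_n(u_i)-c_i|\le b_i\text{ for all }i)\ge1-\alpha,\qquad\sum m(\{t_i\})b_i^2\le\|g\|^2 .$$
Use (3) with $\varepsilon=(1-\alpha)/2$. With probability at least $(1-\alpha)/2$, every $\xi_n(t_i)$ lies in a nonrandom interval of half-length
$$b_i'=\min\big(b_i+M\delta_n(t_i)^{1/4},\ M\delta_n(t_i)^{-1/8}\big).$$
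If $b_i'>b_i$, then $b_i'^2-b_i^2\le2b_i'(b_i'-b_i)\le2M^2$. Hence $\xi$, regarded as an element of $L^2(m)$, satisfies
$$R_{(1+\alpha)/2}(\xi)^2\le\|g\|^2+2M^2 .$$
By Theorem 4 of Section 3, the left side is at least $2H(K_m)-\log(1+H(K_m))-C$. This completes the proof of Theorem 1. □

**REMARK 1.** The band (5) is explicit, since $\kappa(t_i)=(K_n^2)_{ii}/(\tau_n(K_n)_{ii})$ whenever $w(u_i)\ne0$. By (6) and Lemma 1, (1) remains true with $H_0(m)$ in place of $H(K_n)$, so no eigenvalues need be computed. Also, $R_\alpha$ does not depend on the centering. Theorem 1 therefore covers Mason's mean-centered process $p_n^w$, once the trimmed order statistics are given weight zero.

**REMARK 2.** The coefficient of the logarithm in (1) cannot be lowered. Fix $N\ge3$ and choose $w=w_n$ so that $m$ has $N$ equal atoms, tending to $1,\dots,N$ as $n\to\infty$. Lemma 1 and the rank of $K_n$ give $\log N-C\le H(K_n)\le\log N$ for large $n$. Bonferroni's inequality and (3) give $R_\alpha(q_n^w)^2/\tau_n\le2\log N-\log\log N+C$ for large $n$.

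For the limit process, no regularity of $h$ or $w$ is required.

**THEOREM 2.** *Assume* (C) *and let $0<\alpha<1$. Then $R_\alpha(whB)<\infty$ if and only if $H(K)<\infty$. In that case, with $C$ depending only on $\alpha$,*
$$\big|R_\alpha(whB)^2/\tau-2H(K)\big|\le\log(1+H(K))+C .$$

**PROOF.** Let $m$ be the image of $K(u,u)\,du/\tau$ under $\ell$. By (4), $H(K)=H(K_m)$. For large $x=x(\alpha)$, Lemma 2 shows that the band with center zero and
$$g(u)^2=K(u,u)\big(2\Lambda+\log(1+\Lambda)+x\big)(\ell(u))$$
has probability at least $1-\alpha$. Jensen's inequality and Lemma 1 give the upper bound. The lower bound is Theorem 4. □

We can now describe the scope of the $q$-metric technique. Statement (v) below allows a supremum norm in any other coordinates as well.

**THEOREM 3.** *Assume* (A) *and* (C), *and let $m_j=\tau^{-1}\int_{j\le\ell(u)<j+1}K(u,u)\,du$. The following are equivalent.*

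(i) $H(K)<\infty$.

(ii) $\sum_jm_j\log(1/m_j)<\infty$.

(iii) (K) *and* (L) *hold for some Chibisov–O'Reilly function $q$.*

(iv) *$\liminf_nR_\alpha(r_n^w)<\infty$ for some $0<\alpha<1$.*

(v) *$whB$ has the law of $TW$, where $W$ is a centered Gaussian element of $C(S)$ for some compact metric space $S$, and $T:C(S)\to L^2(0,1)$ is bounded and linear.*

**PROOF.** Take $m$ as in the last proof. Lemma 1 shows that (i) implies (ii).

Assume (ii), so that $I(m)<\infty$. Choose a function $\phi\ge1$ that tends to infinity at $\pm\infty$ so slowly that $\log\phi$ is $\tfrac14$-Lipschitz and $\int\phi\,(4+\Lambda)\,dm<\infty$. Define
$$q(u)^2=u(1-u)\,\phi(t)\,(4+\Lambda(t)),\qquad t=\ell(u).$$
Then (L) holds. The function $\log(\phi(4+\Lambda))$ is $\tfrac12$-Lipschitz, while $d\log(u(1-u))/dt=1-2u$. So $q$ has the required monotonicity on $(0,\tfrac14]$ and $[\tfrac34,1)$. By Lemma 2, $\sup\xi^2/(4+\Lambda)<\infty$ almost surely, so $B/q\to0$ at both endpoints. Finally, $\sup_{J_n}\delta_n^{1/4}\phi^{-1/2}\to0$, so (3) gives (K). This proves (iii).

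Assume (iii). Taking $W=B/q\in C[0,1]$ and $Tf=whqf$ gives (v). Moreover $\sup|r_n|/q=O_P(1)$, so a multiple of $|w|hq$ serves as a band for every $n$. This gives (iv), for every $\alpha$.

Assume (iv). By (3), with $\varepsilon=(1-\alpha)/2$,
$$R_{(1+\alpha)/2}(1_{I_n}whB)\le R_\alpha(r_n^w)+M\tau^{1/2}.$$
Theorem 4 shows that $H(1_{I_n}K1_{I_n})$ is bounded along a subsequence. The traces and eigenvalues of these operators converge to those of $K$, so Fatou's lemma gives (i).

Assume (v). By the little Grothendieck theorem (see Pisier, 2012), there is a probability measure $\nu$ on $S$ with
$$\|Tf\|\le(\pi/2)^{1/2}\|T\|\,\|f\|_{L^2(\nu)},\qquad f\in C(S).$$
Thus $T$ induces a bounded operator $T'$ on $L^2(\nu)$, and $K=T'K'T'^*$, where $K'$ is the covariance of $W$ in $L^2(\nu)$. A band of large constant width contains $W$ with probability at least $\tfrac12$, so $H(K')<\infty$ by Theorem 4. Since $\lambda_k(K)\le\|T'\|^2\lambda_k(K')$ and $x\log(1/x)$ increases near zero, (i) follows. □

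**REMARK 3.** Theorem 3 concerns arguments that pass through weak convergence in a supremum norm. It does not restrict couplings such as (3), whose weights may be too small to contain $B$ itself. Indeed, (3) and dominated convergence give $r_n^w\Rightarrow whB$ under (A) and (C) alone.

**EXAMPLE 1.** Take $w=1$, and let $a_{j,n}$ be the sum of $K(u_i,u_i)/n$ over $j\le t_i<j+1$. For the standard normal law, $u(1-u)K(u,u)\sim1/(2|t|)$. Hence $a_{j,n}\le C/(1+|j|)$, and $2|j|a_{j,n}\to1$ when both $|j|$ and $\log n-|j|$ tend to infinity. It follows that $\tau_n\sim\log\log n$ and $H_0(m)\sim\frac12\log\log n$. By Remark 1,
$$R_\alpha(q_n^w)^2\sim(\log\log n)^2 .$$
For the standard exponential law, $K(u,u)=u/(1-u)$. The same computation gives $\tau_n\sim\log n$, $H_0(m)\sim\log\log n$ and $R_\alpha(q_n^w)^2\sim2\log n\,\log\log n$.

**EXAMPLE 2.** Assume (A). Let
$$K(u,u)=u^{-1}(\log(1/u))^{-1}(\log\log(1/u))^{-\beta}$$
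near zero, and let it vanish elsewhere. This is the trace integrand in Mason's Example 2. Here $m_{-j}$ has order $j^{-1}(\log j)^{-\beta}$, so (C) holds for $\beta>1$, but (ii) only for $\beta>2$. For $1<\beta\le2$ the process $r_n^w$ converges in $L^2(0,1)$, although $R_\alpha(r_n^w)\to\infty$ for every $\alpha$ and no representation (v) exists.

**EXAMPLE 3.** For the uniform law, choose $w$ so that $m_j$ is proportional to $k^{-2}$ when $j=-2^{2^k}$, $k\ge1$, and is zero otherwise. Then (ii), and hence (iii), holds. Yet the integral of $w(u)^2u\log\log(1/u)$ diverges at zero. So the functions $q$ in Mason's class, which dominate the iterated logarithm boundary, do not suffice for Theorem 3.

## 3. A lower bound for the width of Gaussian bands.

Nothing in this section is special to quantiles. Let $Z_1,Z_2,\dots$ be independent standard normal variables, and let $G(b)=P(|Z_1|>b)$. Recall that
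$$C^{-1}\le(1+b^2)^{1/2}e^{b^2/2}G(b)\le C,\qquad b\ge0.\tag{7}$$

**THEOREM 4.** *Let $\nu$ be a $\sigma$-finite measure and $Y$ a centered Gaussian element of $L^2(\nu)$. Suppose its covariance operator $K$ has nonzero eigenvalues $\lambda_k$ and trace $\tau>0$. For $0<\alpha<1$ put*
$$V_\alpha(K)=\inf\Big\{\sum\lambda_kb_k^2:\ b_k\ge0,\ \sum G(b_k)\le\alpha\Big\}.$$
*Then, with an absolute constant $C$,*
$$R_\alpha(Y)^2\ge V_\alpha(K)-C(1-\alpha)^{-1/3}\tau,\tag{8}$$
$$V_\alpha(K)\ge\tau\big(2H(K)-\log(1+H(K))-C\big).\tag{9}$$
*The right side of* (9) *is read as $\infty$ when $H(K)=\infty$.*

By Bonferroni's inequality, the sequence $(\lambda_k^{1/2}Z_k)$ in $\ell^2$ has $R_\alpha^2\le V_\alpha(K)$. So (8) says that no choice of coordinates improves on the Karhunen–Loève coordinates by more than a constant times the trace.

The theorem will follow from a geometric statement. Write $Z=(Z_1,\dots,Z_N)$, and let $s_D(v)=\max_{z\in D}\langle v,z\rangle$ be the support function of $D$.

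**PROPOSITION 2.** *Let $D\subset\mathbb R^N$ be compact, convex and symmetric about the origin, with $P(Z\in D)=p>0$. There are an orthonormal basis $e_1,\dots,e_N$ and numbers $b_k>0$ such that $\sum G(b_k)=1-p$ and*
$$\sum b_k^2\langle v,e_k\rangle^2\le s_D(v)^2+Cp^{-1/3}|v|^2\qquad\text{for all }v\in\mathbb R^N,\tag{10}$$
*where $C$ is absolute.*

Apart from the last term, (10) says that $D$ contains the ellipsoid with semiaxes $b_k$. A related estimate of De, Nadimpalli and Servedio (2021, Proposition 12) bounds the inradius of $D$ in terms of its largest directional influence. Here all the axes must be controlled at once.

**PROOF.** Let $d(z)$ be the distance from $z$ to $D$. This function is even, convex and 1-Lipschitz. Its gradient vanishes in the interior of $D$ and is a continuous unit vector field outside $D$. The matrix
$$\Omega=E\,\nabla d(Z)\otimes\nabla d(Z)$$
therefore has trace $1-p$. It is positive definite, because $\langle\nabla d(te),e\rangle>0$ for any unit vector $e$ and large $t$. Let $e_k$ be its orthonormal eigenvectors, and write its eigenvalues as $G(b_k)$.

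We shall translate a conditioned Gaussian vector from the origin to a point of the ellipsoid, and show that its mean distance from $D$ stays small. The first of three lemmas bounds the rate at which this distance can grow.

**LEMMA a.** *Let $A$ be a closed symmetric convex set with $P(Z\in A)>0$, and let $a\in\mathbb R^N$ satisfy $|\langle a,z\rangle|\le1$ for $z\in A$. Let $\beta\ge0$, and let $v$ lie in the span of $\{e_k:b_k\ge\beta\}$. Then for every $y\in\mathbb R^N$,*
$$E\big(|\langle\nabla d(Z+y),v\rangle|\ \big|\ Z\in A\big)\le\frac{C|v|}{\{(1+\beta)P(Z\in A)\}^{1/3}}\exp\frac{|y|^2+\frac12|y-a|^2-\beta^2}{6}.$$

**PROOF.** Take $|v|=1$ and $f=|\langle\nabla d,v\rangle|\le1$. With $\Gamma=\exp(\langle y,Z\rangle+|y|^2/2)$, a change of variables gives
$$E\big(f(Z+y)^3\,\Gamma^{-1}\big)=Ef(Z)^3\le\langle\Omega v,v\rangle\le G(\beta).$$
By Hölder's inequality,
$$E\big(f(Z+y)1_A(Z)\big)\le G(\beta)^{1/3}\big(E\,\Gamma^{1/2}1_A(Z)\big)^{2/3}.$$
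On $\{Z\in A\}$ we have $\langle y,Z\rangle\le1+\langle y-a,Z\rangle$. Hence
$$E\,\Gamma^{1/2}1_A(Z)\le\exp\big(\tfrac12+\tfrac14|y|^2+\tfrac18|y-a|^2\big)\,P\big(Z+\tfrac12(y-a)\in A\big).$$
The last probability is at most $P(Z\in A)$, by Anderson (1955). Combine these bounds, divide by $P(Z\in A)$, and use (7). □

Fix a unit vector $\theta=\sum\theta_ke_k$, and put
$$r^2=\sum_{b_k\ge1}\theta_k^2b_k^2 .$$
The omitted terms sum to at most 1, so we may suppose $r>0$. Let $x_k=\theta_kb_k/r$ when $b_k\ge1$, and $x_k=0$ otherwise. Then $\sum x_k^2=1$, and the point $y=\sum x_kb_ke_k$ has $\langle\theta,y\rangle=r$. It suffices to prove
$$d(y)\le Cp^{-1/3}/r.\tag{11}$$
Indeed, $r\le s_D(\theta)+d(y)$. Multiplying by $r$ and using $2rs_D\le r^2+s_D^2$, we get $r^2\le s_D(\theta)^2+2Cp^{-1/3}$, which gives (10).

Choose a median $\mu\ge1$ of the $b_k$ under the weights $x_k^2$, so that
$$\sum_{b_k<\mu}x_k^2\le\tfrac12,\qquad\sum_{b_k>\mu}x_k^2\le\tfrac12 .\tag{12}$$
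Since $\frac12\le\sum_{b_k\le\mu}x_k^2\le\mu^2/r^2$, we have $\mu\ge r/\sqrt2$. We first move along the short axes, to the point
$$y'=\sum_{b_k<\mu}x_kb_ke_k .$$

**LEMMA b.** *$E(d(Z+y')\mid Z\in D)\le\varepsilon$, where $\varepsilon=C_1p^{-1/3}/r$ and $C_1>0$ is absolute.*

**PROOF.** Write $y'=\sum_{j\ge1}y_j$, where $y_j$ collects the terms with $j\le b_k<j+1$. Then $|y_j|\le(j+1)^2/r$. By (12), every point of the segment from $y_1+\dots+y_{j-1}$ to $y_1+\dots+y_j$ has squared norm at most $(j+1)^2/2$.

Since $d$ is Lipschitz and $Z$ has a density, we may differentiate the conditional mean of $d$ along this segment under the expectation. Lemma a, with $A=D$, $a=0$ and $\beta=j$, bounds its increase by
$$Cp^{-1/3}r^{-1}(j+1)^2\exp\big\{\big(\tfrac34(j+1)^2-j^2\big)/6\big\}.$$
These bounds are summable in $j$, and $d=0$ on $D$. □

The remaining axes are traversed together, along the piecewise linear path
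$$y(t)=y'+\sum_{b_k\ge\mu}x_k\min(b_k,t)\,e_k,\qquad t\ge0 .$$
It starts at $y'$ and equals $y$ for large $t$. Define
$$A=\{z\in D:\ d(z+y')+d(z-y')\le4\varepsilon\}\cap\{z:\ |\langle y(\mu),z\rangle|\le1\}.$$
The first set is closed, convex and symmetric. By Lemma b, symmetry and Markov's inequality, it has probability at least $p/2$. The second is a symmetric slab, of probability at least $1/(C\mu)$ because $|y(\mu)|\le\mu$ and $\mu\ge1$. A symmetric convex set and a symmetric slab are positively correlated under Gaussian measure (Khatri, 1967; Šidák, 1967). Hence
$$P(Z\in A)\ge p/(C\mu).\tag{13}$$

**LEMMA c.** *$E(d(Z+y)-d(Z+y')\mid Z\in A)\le Cp^{-1/3}/\mu$.*

**PROOF.** At time $t$ take $\beta=\max(t,\mu)$ and $a=\min(1,t/\mu)\,y(\mu)$. The velocity $\dot y(t)$ has norm at most 1 and lies in the span of $\{e_k:b_k\ge\beta\}$. Also $|\langle a,z\rangle|\le1$ on $A$. We claim that
$$|y(t)|^2\le\tfrac12(\mu^2+t^2),\qquad|y(t)-a|^2\le\tfrac12(t-\mu)^2.\tag{14}$$

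*CASE I: $t\le\mu$.* Let $\eta\le\frac12$ be the first sum in (12). Then $|y(t)|^2\le\eta\mu^2+(1-\eta)t^2$. Moreover $y(t)-a=(1-t/\mu)y'$ and $|y'|^2\le\eta\mu^2$. This gives (14).

*CASE II: $t>\mu$.* Let $\eta\le\frac12$ be the second sum in (12). Then $|y(t)|^2\le(1-\eta)\mu^2+\eta t^2$ and $|y(t)-a|^2\le\eta(t-\mu)^2$. This again gives (14).

It follows from (14) that
$$|y(t)|^2+\tfrac12|y(t)-a|^2-\beta^2\le-\tfrac12|t^2-\mu^2|+\tfrac14(t-\mu)^2\le-\tfrac14\mu|t-\mu| .$$
By (13), $(1+\beta)P(Z\in A)\ge p/C$. So Lemma a gives, except at finitely many $t$,
$$\frac{d}{dt}E\big(d(Z+y(t))\mid Z\in A\big)\le Cp^{-1/3}e^{-\mu|t-\mu|/24}.$$
Integrate over $t\ge0$. □

Since $A$ is symmetric, $E(Z\mid Z\in A)=0$. By Jensen's inequality, the definition of $A$ and Lemma c,
$$d(y)\le E(d(Z+y)\mid Z\in A)\le4\varepsilon+Cp^{-1/3}/\mu .$$
As $\mu\ge r/\sqrt2$, this is (11). Proposition 2 is proved. □

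**PROOF OF THEOREM 4.** Write $Y=\sum\lambda_k^{1/2}Z_k\varphi_k$ with $\varphi_k$ orthonormal, and let $(c,g)$ be a band of probability at least $1-\alpha$. Fix a finite $N$ not exceeding the rank of $K$. Put $v(u)=(\lambda_k^{1/2}\varphi_k(u))_{k\le N}$ and
$$D=\{z\in\mathbb R^N:\ |\langle v(u),z\rangle|\le g(u)\ \ \nu\text{-a.e.}\}.$$
This set is closed, convex and symmetric. It is bounded, since $\sum\lambda_kz_k^2\le\|g\|^2$ on $D$.

Given $(Z_k)_{k>N}$, the values of $Z$ that put $Y$ in the band form a closed convex set $D'$ with $\frac12D'+\frac12(-D')\subset D$. Gaussian measure is symmetric and log-concave (Prékopa, 1973), so the measure of $D'$ is at most that of $D$. Therefore $P(Z\in D)\ge1-\alpha$.

Using a countable dense subset of $D$, we see that $s_D(v(u))\le g(u)$ almost everywhere. Apply (10) to $v(u)$ and integrate. Writing $e_{kj}$ for the coordinates of $e_k$, we get
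$$\sum_{j,k\le N}\lambda_jb_k^2e_{kj}^2\le\|g\|^2+C(1-\alpha)^{-1/3}\tau .$$
The matrix $(e_{kj}^2)$ is doubly stochastic, hence an average of permutation matrices. After a suitable reordering of the $b_k$,
$$\sum_{k\le N}\lambda_kb_k^2\le\|g\|^2+C(1-\alpha)^{-1/3}\tau,\qquad\sum_{k\le N}G(b_k)\le\alpha .$$
If the rank is finite, take $N$ equal to it, and (8) follows. Otherwise let $N\to\infty$. Each $b_k$ stays bounded, so a diagonal subsequence and Fatou's lemma give (8).

For (9), take $\tau=1$. Suppose that $\sum G(b_k)\le\alpha$ and $V=\sum\lambda_kb_k^2<\infty$. By (7),
$$b_k^2+\log(1+b_k^2)\ge2\log(1/G(b_k))-C .$$
Average with weights $\lambda_k$. Jensen's inequality and (2) yield
$$V+\log(1+V)\ge2H(K)-C .$$
In particular $H(K)<\infty$. If $V\le2H(K)$, then $\log(1+V)\le\log(1+H(K))+\log2$, so $V\ge2H(K)-\log(1+H(K))-C$. If $V>2H(K)$, this bound is immediate. □

Theorem 4 also identifies the possible spectra of continuous Gaussian processes.

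**COROLLARY.** *A summable sequence of positive numbers $\lambda_k$ is the sequence of nonzero covariance eigenvalues, in $L^2(0,1)$, of some centered Gaussian process with continuous paths on $[0,1]$ if and only if $\sum\lambda_k\log(1/\lambda_k)<\infty$.*

**PROOF.** Necessity follows from Theorem 4, applied to a band of constant width.

For sufficiency, put $\tau=\sum\lambda_k$ and $b_k^2=2\log(e\tau/\lambda_k)$. Then $\sum G(b_k)<\infty$ and $\sum\lambda_kb_k^2<\infty$. Choose positive $c_k\to\infty$ with $\sum c_k\lambda_kb_k^2=1$. Let $\varphi_k$ be tent functions of unit $L^2$ norm on consecutive intervals of lengths $c_k\lambda_kb_k^2$. The $k$th term of $\sum\lambda_k^{1/2}Z_k\varphi_k$ has supremum norm $(3/c_k)^{1/2}|Z_k|/b_k$, which tends to zero almost surely by the Borel–Cantelli lemma. The supports do not overlap, so the series converges uniformly. □

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

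BEARE, B. K. and KAJI, T. (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254. Accepted in *Bernoulli*.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

CSÖRGŐ, M. and HORVÁTH, L. (1993). *Weighted Approximations in Probability and Statistics.* Wiley, Chichester.

CSÖRGŐ, M., HORVÁTH, L. and SHAO, Q.-M. (1993). Convergence of integrals of uniform empirical and quantile processes. *Stochastic Process. Appl.* **45** 283–294.

CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

DANIELS, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

DE, A., NADIMPALLI, S. and SERVEDIO, R. A. (2021). Convex influences. arXiv:2109.03107.

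DEL BARRIO, E., GINÉ, E. and UTZET, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* **11** 131–189.

FREY, J. (2008). Optimal distribution-free confidence bands for a distribution function. *J. Statist. Plann. Inference* **138** 3086–3098.

KENDALL, W. S., MARIN, J.-M. and ROBERT, C. P. (2007). Confidence bands for Brownian motion and applications to Monte Carlo simulation. *Stat. Comput.* **17** 1–10.

KHATRI, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* **38** 1853–1867.

LITVAK, A. E. and TIKHOMIROV, K. (2018). Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. *Ann. Appl. Probab.* **28** 2083–2104.

MASON, D. M. (1984). Weak convergence of the weighted empirical quantile process in $L^2(0,1)$. *Ann. Probab.* **12** 243–255.

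PICKANDS, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

PISIER, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49** 237–323.

POSNER, E. C., RODEMICH, E. R. and RUMSEY, H. (1969). Product entropy of Gaussian distributions. *Ann. Math. Statist.* **40** 870–904.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.

TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.
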